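# The Exact Cost of Uncurrying for Confluent Systems of Polynomial Derivational Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncurrying transforms a left head variable free applicative rewrite system into a functional one. Zankl, Hirokawa and Middeldorp state that this transformation preserves polynomial derivational complexity. We refute the statement with a two-rule system and determine by how much it fails for confluent systems. For every rational $\alpha>1$ we construct a confluent applicative system of complexity $\Theta(n^\alpha)$ whose uncurried version has complexity $2^{\Theta(n^\alpha/\log n)}$. We prove that no confluent system of complexity $\mathcal O(n^\alpha)$ does worse. Preservation does hold for systems of linear complexity and, up to a factor of two in the argument, for left-linear systems of subexponential complexity. The latter threshold is also sharp: an orthogonal system of exponential complexity can become doubly exponential.

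## 1 Introduction

The uncurrying transformation of Hirokawa, Middeldorp and Zankl [4] recovers function symbols from an applicative rewrite system $\mathcal R$. The resulting system $\mathcal U^+_\eta(\mathcal R)$ is often easier to analyze. Zankl, Hirokawa and Middeldorp [10] showed that its derivational complexity is at least that of $\mathcal R$. Their Theorem 19 states a converse: if a non-empty system $\mathcal R$ has complexity $\mathcal O(n^k)$, then so has $\mathcal U^+_\eta(\mathcal R)$. This would make uncurrying sound for polynomial lower bounds.

The proof of the converse uses the claim that systems of polynomial complexity are non-duplicating. This is true for left-linear systems but not in general, and we show that the theorem itself fails. In the worst case, uncurrying turns a confluent system of complexity $\mathcal O(n^\alpha)$, for rational $\alpha>1$, into a system of complexity
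$$2^{\Theta(n^\alpha/\log n)}.$$

The logarithm has a simple explanation. A system of polynomial complexity can double a term again and again, provided it keeps testing that it is not multiplying redexes too fast. Since every term is a possible start term, such tests must recur on every scale. We show that a logarithmic overhead for testing is sufficient and, for confluent systems, necessary.

Section 2 fixes notation. Section 3 gives the two-rule counterexample and identifies the ranges in which preservation holds. Section 4 proves the matching lower and upper bounds. Section 5 discusses related work and what remains open.

## 2 Preliminaries

### 2.1 Term Rewriting

We use standard notions from [3, 9]. All term rewrite systems (TRSs) are finite. We write $|t|$ for the size of a term $t$, and $|t|_x$ for the number of occurrences of a variable or function symbol $x$ in $t$. The *height* of $t$ is the number of nodes on a longest branch. A TRS is *duplicating* if $|r|_x>|\ell|_x$ for some rule $\ell\to r$ and variable $x$.

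Terminating non-overlapping TRSs are confluent. For a terminating and confluent TRS, $t{\downarrow}$ denotes the normal form of $t$. LPO is the lexicographic path order, with arguments compared from left to right.

### 2.2 Derivational Complexity

Let $\mathcal R$ be terminating. The *derivation height* $\mathrm{dh}(t)$ is the length of a longest rewrite sequence from $t$. We define
$$\mathrm{dc}_{\mathcal R}(n)=\max\{\mathrm{dh}(t) : |t|\le n\},\qquad \mathrm{sz}_{\mathcal R}(n)=\max\{|u| : |t|\le n,\ t\to_{\mathcal R}^*u\}.$$
The first function is the *derivational complexity* of $\mathcal R$. Whenever we assume a bound on it, termination is implied. Logarithms have base 2 unless indicated. We write $f\in2^{\mathcal O(g)}$ if $\log(1+f)\in\mathcal O(g)$, and likewise for $\Omega$, $\Theta$ and $o$.

### 2.3 Uncurrying

The following definitions are from [4, 10]. The signature of an *applicative* TRS (ATRS) has one binary symbol $\circ$, written infix and associating to the left, and otherwise only constants. **As in [10], all ATRSs are assumed to be left head variable free.** That is, no left-hand side has a subterm $x\circ t$ with $x$ a variable.

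The *applicative arity* $\mathrm{aa}(f)$ of a constant $f$ is the largest $k$ such that some term $f\circ t_1\circ\dots\circ t_k$ occurs in a rule of $\mathcal R$. One sets $\mathrm{aa}(f\circ t_1\circ\dots\circ t_i)=\mathrm{aa}(f)-i$. The terminating and confluent TRS $\mathcal U$ has the rules
$$f_i(x_1,\dots,x_i)\circ y\to f_{i+1}(x_1,\dots,x_i,y)\qquad(0\le i<\mathrm{aa}(f)),$$
where $f_0=f$ and the other $f_i$ are new. The ATRS $\mathcal R_\eta$ is obtained by closing $\mathcal R$ under adding $\ell\circ x\to r\circ x$, with $x$ fresh, for rules $\ell\to r$ with $\mathrm{aa}(\ell)>0$. Normalizing both sides of its rules with $\mathcal U$ gives $\mathcal R_\eta{\downarrow_{\mathcal U}}$, and
$$\mathcal U^+_\eta(\mathcal R)=\mathcal R_\eta{\downarrow_{\mathcal U}}\cup\mathcal U.$$

The *curried* term $t^{\mathrm c}$ arises from $t$ by replacing every $f_i(t_1,\dots,t_i)$ with $f_0\circ t_1\circ\dots\circ t_i$. We have $|t|\le|t^{\mathrm c}|\le2|t|$, and each $\mathcal U$-step lowers the size by one. We use two known results.

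**Lemma 1** ([10, Lemmata 5 and 6]). *If $s\to_{\mathcal R_\eta\downarrow_{\mathcal U}}t$ then $s^{\mathrm c}\to_{\mathcal R}t^{\mathrm c}$. If $s\to_{\mathcal U}t$ then $s^{\mathrm c}=t^{\mathrm c}$.* ∎

**Theorem 2** ([10, Theorem 8]). *An ATRS $\mathcal R$ terminates exactly when $\mathcal U^+_\eta(\mathcal R)$ does.* ∎

All our examples are curried versions of ordinary TRSs. Let $\mathcal S$ be a TRS and let $\mathcal F$ be the set of function symbols in its rules. We identify a $k$-ary symbol $f\in\mathcal F$ with $f_k$, and write $\mathcal S^{\mathrm c}$ for the ATRS with the rules $\ell^{\mathrm c}\to r^{\mathrm c}$ for $\ell\to r\in\mathcal S$. We always regard $\mathcal S$ as a TRS over the larger signature that contains $\circ$ and all $f_i$.

**Lemma 3.** *Let $\mathcal S$ be a terminating TRS in which no right-hand side is a variable, and let $\mathcal R=\mathcal S^{\mathrm c}$. Then $\mathcal U^+_\eta(\mathcal R)=\mathcal S\cup\mathcal U$ and $\mathrm{dc}_{\mathcal R}(n)\le\mathrm{dc}_{\mathcal S}(n)\le\mathrm{dc}_{\mathcal R}(2n)$. If $\mathcal S$ is non-overlapping then so is $\mathcal R$.*

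*Proof.* The applicative arity of $f_0$ is the arity of $f$. Hence $\mathcal R_\eta=\mathcal R$ and $\mathcal R_\eta{\downarrow_{\mathcal U}}=\mathcal S$.

Let $u$ be a non-variable term over $\mathcal F$. No instance of $u$ is the left argument of a $\mathcal U$-redex, so
$$C[u^{\mathrm c}\sigma]{\downarrow_{\mathcal U}}=(C{\downarrow_{\mathcal U}})[u(\sigma{\downarrow_{\mathcal U}})].$$
Thus $s\to_{\mathcal R}t$ implies $s{\downarrow_{\mathcal U}}\to_{\mathcal S}t{\downarrow_{\mathcal U}}$. This gives termination of $\mathcal R$ and the first inequality. The second follows from Lemma 1.

Suppose a non-variable subterm of $\ell_1^{\mathrm c}$ unifies with $\ell_2^{\mathrm c}$. Both terms have constants as heads, so they have the same head and the same number of arguments. The subterm is therefore $u^{\mathrm c}$ for a subterm $u$ of $\ell_1$. Normalizing the unifier with $\mathcal U$ gives a unifier of $u$ and $\ell_2$. So overlaps in $\mathcal R$ come from overlaps in $\mathcal S$. ∎

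## 3 Uncurrying and Duplication

We start with the counterexample to [10, Theorem 19]. Throughout the paper we put
$$T_0[t]=t,\qquad T_{d+1}[t]=\mathsf p(T_d[t],T_d[t]),\qquad L=\mathsf s_0\circ\mathsf 0,$$
where $\mathsf s$ is unary. Then $L\to_{\mathcal U}\mathsf s(\mathsf 0)$, and $T_d[L]$ contains $2^d$ parallel $\mathcal U$-redexes.

**Example 4.** Let $\mathcal R=\mathcal S^{\mathrm c}$, where $\mathcal S$ has the rules
$$\mathsf f(\mathsf s(u),x,x,x,\mathsf s(\mathsf 0))\to\mathsf f(u,\mathsf p(x,x),\mathsf p(x,x),\mathsf p(x,x),x)\tag{1}$$
$$\mathsf f(u,x_1,x_2,x_3,\mathsf p(y,y))\to\mathsf f(u,x_1,x_2,x_3,y)\tag{2}$$
We show that $\mathrm{dc}_{\mathcal R}(n)\le n^2$ and $\mathrm{dc}_{\mathcal U^+_\eta(\mathcal R)}(n+14)\ge2^n$.

For the lower bound, start from $\mathsf f(\mathsf s^n(\mathsf 0),L,L,L,L)$. A last argument $T_j[L]$ is turned into $\mathsf s(\mathsf 0)$ by $j$ steps with (2) and one $\mathcal U$-step, after which (1) applies. After $n$ such rounds the term contains $T_n[L]$.

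The TRS $\mathcal S$ terminates by LPO. By Lemma 3 it suffices to prove $\mathrm{dh}(t)\le|t|^2$ for $\mathcal S$, which we do by induction on $|t|$. Rewriting never changes the root symbol of a term, so the only non-trivial case is $t=\mathsf f(u,t_1,t_2,t_3,v)$.

Consider a sequence from $t$ that uses (1) at the root $k$ times. Then $u=\mathsf s^k(u')$, and at most $|u'|^2$ steps occur in the first argument. Before any root step with (1) there are at most $|v|$ root steps, and at most $|v|^2$ steps in the last argument. We count the remaining steps.

- If $k=0$, there are at most $\sum_i|t_i|^2$.
- If $k=1$, let $w$ be the common reduct of $t_1,t_2,t_3$ that is matched by $x$. At most $\sum_i(\mathrm{dh}(t_i)-\mathrm{dh}(w))$ steps are spent on reaching $w$. The step with (1) is followed by at most $7\,\mathrm{dh}(w)$ steps in the last four arguments. It is followed by at most $|t_1|$ root steps, because $w$ and $t_1$ have the same top part of $\mathsf p$-symbols. The total is at most $\sum_i|t_i|^2+4\min_i|t_i|^2+|t_1|+1$.
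- If $k\ge2$, the first root step with (1) puts a common reduct $w$ of $t_1,t_2,t_3$ into the last argument, where it later becomes $\mathsf s(\mathsf 0)$. The result of any rewrite step contains $\mathsf f$. Reading the sequence backwards, we obtain $t_1=t_2=t_3=w=T_d[\mathsf s(\mathsf 0)]$ for some $d\le|t_1|$. So all remaining steps are root steps, and there are at most $k(d+k)$ of them.

In each case the length of the sequence is at most $(1+k+|u'|+\sum_i|t_i|+|v|)^2=|t|^2$.

The next lemma says what duplication does imply.

**Lemma 5.** *Let $\mathcal R$ be terminating, let $s\to^*t$, and let $z$ be a variable with $a=|s|_z<|t|_z=b$. Then $\mathrm{dc}_{\mathcal R}(n)\in2^{\Omega(n)}$ if $a=1$, and $\mathrm{dc}_{\mathcal R}(n)\in\Omega(n^{\log_ab})$ if $a\ge2$. Consequently, if $\mathrm{dc}_{\mathcal R}(n)\in\mathcal O(n^\alpha)$ with $\alpha\ge1$, then $s\to^*t$ always implies $|t|_z\le(|s|_z)^\alpha$.*

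*Proof.* Note that $a\ge1$. Let $s_0=t_0$ be a left-hand side, and put $s_{j+1}=s\{z\mapsto s_j\}$ and $t_{j+1}=t\{z\mapsto t_j\}$. Then $s_j\to^*t_j$, and $t_j$ contains $b^j$ parallel redexes. The size of $s_j$ is in $\mathcal O(j)$ if $a=1$ and in $\mathcal O(a^j)$ otherwise. ∎

For arbitrary systems, the cost of uncurrying is bounded in terms of the size of reducts. From now on $B\ge2$ denotes a bound on $|\ell|+|r|$ for the rules of $\mathcal R$. One step multiplies the size of a term by at most $B$.

**Lemma 6.** *Every terminating ATRS $\mathcal R$ satisfies*
$$\mathrm{dc}_{\mathcal U^+_\eta(\mathcal R)}(n)\le(\mathrm{dc}_{\mathcal R}(2n)+1)\cdot\mathrm{sz}_{\mathcal R}(2n)\qquad\text{and}\qquad\mathrm{sz}_{\mathcal R}(n)\le n\cdot B^{\mathrm{dc}_{\mathcal R}(n)}.$$

*Proof.* Consider a sequence in $\mathcal U^+_\eta(\mathcal R)$ from a term of size at most $n$. By Lemma 1 it has at most $\mathrm{dc}_{\mathcal R}(2n)$ steps that are not $\mathcal U$-steps, and its terms have size at most $\mathrm{sz}_{\mathcal R}(2n)$. Hence every block of consecutive $\mathcal U$-steps is shorter than $\mathrm{sz}_{\mathcal R}(2n)$. The second inequality is immediate. ∎

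We can now say where preservation holds. Case (a) below is the case that the argument of [10] covers.

**Theorem 7.** *Let $\mathcal R$ be a terminating ATRS. Then $\mathrm{dc}_{\mathcal U^+_\eta(\mathcal R)}(n)\in\mathcal O(n+\mathrm{dc}_{\mathcal R}(2n))$ in each of the following cases:*

- *(a) $\mathcal R$ is non-duplicating;*
- *(b) $\mathrm{dc}_{\mathcal R}(n)\in\mathcal O(n^{1+\varepsilon})$ for every $\varepsilon>0$;*
- *(c) $\mathcal R$ is left-linear and $\mathrm{dc}_{\mathcal R}(n)\in2^{o(n)}$.*

*Proof.* By Lemma 5, both (b) and (c) imply (a). In case (a) the TRS $\mathcal R_\eta{\downarrow_{\mathcal U}}$ is non-duplicating, so each of its steps raises the size by at most a constant. There are at most $\mathrm{dc}_{\mathcal R}(2n)$ such steps, and all other steps lower the size. ∎

Section 4 shows that no fixed $\varepsilon>0$ suffices in (b). Condition (c) cannot be relaxed to exponential complexity either.

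**Example 8.** Let $\mathcal R=\mathcal S^{\mathrm c}$ for the following orthogonal TRS $\mathcal S$, in which "$:$" is a binary symbol:
$$\begin{aligned}\mathsf f(\mathsf q(y):u,z,x)&\to\mathsf f(y:(y:u),z,x)&\qquad\mathsf g(z,x,\mathsf s(\mathsf 0))&\to\mathsf h(z,x)\\ \mathsf f(\mathsf 0:u,z,x)&\to\mathsf f(u,\mathsf s(z),x)&\mathsf h(\mathsf s(z),x)&\to\mathsf h(z,\mathsf p(x,x))\\ \mathsf f(\mathsf 0,z,x)&\to\mathsf g(z,x,x)\end{aligned}$$
It terminates by LPO. In $\mathcal S\cup\mathcal U$ we have
$$\mathsf f(\mathsf q^n(\mathsf 0):\mathsf 0,\mathsf 0,L)\to^*\mathsf g(\mathsf s^{2^n}(\mathsf 0),L,L)\to^*\mathsf h(\mathsf s^{2^n}(\mathsf 0),L)\to^*\mathsf h(\mathsf 0,T_{2^n}[L]).$$

For $\mathcal S$ we prove $\mathrm{dh}(t)\le10^{|t|}$ by induction. We may assume that the root of $t$ is $\mathsf f$, $\mathsf g$ or $\mathsf h$. Let $t_1,\dots,t_r$ be the maximal proper subterm occurrences with such a root, and let $k=|t|-\sum_i|t_i|$. Reducts of the $t_i$ keep such a root, so they are never inspected by root steps.

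A list entry with exactly $d$ leading $\mathsf q$-symbols causes fewer than $2^{d+1}$ root steps with the first two $\mathsf f$-rules. These rules are thus used at most $2^k$ times at the root. Altogether there are at most $2^k+2+(k+2^k)\le2^{k+2}$ root steps.

Root steps make at most $2^k$ copies of each $t_i$. This is clear unless $t_i$ lies in the argument matched by $x$. In that case, if the root of $t$ is $\mathsf f$, the $\mathsf g$-rule never applies at the root. Otherwise the $\mathsf h$-rule applies there at most $k$ times. Hence
$$\mathrm{dh}(t)\le2^{k+2}+2^k\cdot10^{|t|-k}\le10^{|t|}.$$
By Lemmata 3, 5 and 6, the orthogonal ATRS $\mathcal R$ has complexity $2^{\Theta(n)}$, while $\mathcal U^+_\eta(\mathcal R)$ has complexity $2^{2^{\Theta(n)}}$.

## 4 Polynomial Complexity

In this section we determine the worst case for confluent systems of polynomial complexity.

### 4.1 Lower Bound

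Example 4 inspects a whole branch of the tree after every doubling, so $E$ doublings cost about $E^2$ steps. We now inspect only about $2^\nu$ levels after the $j$-th doubling, where $2^\nu$ is the largest power of two dividing $j$. A binary counter enforces this schedule. Whatever its initial content, long inspections cannot be avoided for long.

Fix integers $b>a\ge2$, let $\alpha=\log_ab$, and fix an integer $H\ge2+4/(\alpha-1)$. Counters are written with the unary symbols $\mathsf{zero}$ and $\mathsf{one}$, least significant digit first. They are operated by the following six *transitions*. These are not rewrite rules, and their instances are applied at the root only.
$$\begin{aligned}\mathsf{inc}(\mathsf{one}(w),z,z_1)&\rightsquigarrow\mathsf{dbl}(w,\mathsf s(z),z_1,\mathsf 0)\\ \mathsf{dbl}(w,z,\mathsf s(z_1),z_2)&\rightsquigarrow\mathsf{dbl}(w,z,z_1,\mathsf s(\mathsf s(z_2)))\\ \mathsf{dbl}(w,z,\mathsf 0,z_2)&\rightsquigarrow\mathsf{inc}(w,z,z_2)\\ \mathsf{inc}(\mathsf{zero}(w),z,\mathsf s(z_1))&\rightsquigarrow\mathsf{inc}(\mathsf{zero}(w),z,z_1)\\ \mathsf{inc}(\mathsf{zero}(w),z,\mathsf 0)&\rightsquigarrow\mathsf{ret}(\mathsf{one}(w),z)\\ \mathsf{ret}(w,\mathsf s(z))&\rightsquigarrow\mathsf{ret}(\mathsf{zero}(w),z)\end{aligned}$$

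**Lemma 9.** *We have $\mathsf{inc}(w,\mathsf 0,\mathsf s^H(\mathsf 0))\rightsquigarrow^*\mathsf{ret}(w',\mathsf 0)$ if and only if $w=\mathsf{one}^\nu(\mathsf{zero}(w''))$ and $w'=\mathsf{zero}^\nu(\mathsf{one}(w''))$ for some $\nu\ge0$ and some term $w''$. The number of transitions then lies between $H2^\nu$ and $(2H+3)2^\nu$.*

*Proof.* The transitions are deterministic. The leading $\mathsf{one}$ with index $j=0,1,\dots$ is removed in $H2^j+2$ transitions, which double the numeral in the third argument. After all $\nu$ leading ones are removed, the sequence is stuck unless the next symbol is $\mathsf{zero}$. If it is, $H2^\nu+1+\nu$ further transitions lead to $\mathsf{ret}(w',\mathsf 0)$. The total is $H(2^{\nu+1}-1)+3\nu+1$. ∎

Let $\mathsf q$ have arity $a$ and abbreviate $T_H[x]$ by $X$. The TRS $\mathcal S$ consists of the two rules
$$\mathsf e(\mathsf q(y,\dots,y),u)\to\mathsf e(y,\mathsf e(y,\dots\mathsf e(y,u)\dots))\tag{fuel}$$
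$$\mathsf f(\mathsf e(\mathsf 0,u),u',X,y,\mathsf{ret}(w,\mathsf 0))\to\mathsf f(u,\mathsf g(y,u'),\mathsf p(X,X),X,\mathsf{inc}(w,\mathsf 0,\mathsf s^H(\mathsf 0)))\tag{grow}$$
where the right-hand side of (fuel) has $b$ occurrences of $\mathsf e$, together with the rules
$$\mathsf f(\mathsf e(\mathsf 0,u),u',x,\mathsf p(y,y),\kappa)\to\mathsf f(u,\mathsf g(y,u'),x,y,\kappa')\tag{test}$$
$$\mathsf f(\mathsf e(\mathsf 0,u),u',x,\mathsf s(\mathsf 0),\kappa)\to\mathsf f(u,\mathsf g(\mathsf 0,u'),x,\mathsf s(\mathsf 0),\kappa')\tag{leaf}$$
for each of the six transitions $\kappa\rightsquigarrow\kappa'$.

The five arguments of $\mathsf f$ hold fuel, discarded terms, the growing tree, the copy under inspection, and the counter. Keeping discarded terms allows us to bound derivation heights by looking at normal forms. Put $\|t\|=|t|_{\mathsf e}+|t|_{\mathsf g}$.

**Lemma 10.** *The TRS $\mathcal S$ is terminating and non-overlapping, and $\mathrm{dh}(t)\le2\|t{\downarrow}\|$ for every term $t$.*

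*Proof.* All rules are oriented by LPO with $\mathsf f$ above all other symbols. The six terms $\kappa$ and $\mathsf{ret}(w,\mathsf 0)$ are pairwise non-unifiable. So are $\mathsf p(y,y)$ and $\mathsf s(\mathsf 0)$, as well as $\mathsf e(\mathsf 0,u)$ and the left-hand side of (fuel). Hence there are no overlaps.

In no rule does a variable occur less often on the right than on the left. Rule (fuel) adds occurrences of $\mathsf e$, and the other rules trade one $\mathsf e$ for one $\mathsf g$. So every step increases $|t|_{\mathsf e}+2|t|_{\mathsf g}$. Every maximal sequence from $t$ ends in $t{\downarrow}$, which gives the bound. ∎

The key estimate covers arbitrary terms, including those with nested occurrences of $\mathsf f$. We put $Q_0[t]=t$ and $Q_{d+1}[t]=\mathsf q(Q_d[t],\dots,Q_d[t])$.

**Lemma 11.** *Every term $t$ satisfies $\|t{\downarrow}\|\le|t|^\alpha-1$.*

*Proof.* We use induction on $|t|$ and the inequality $\sum_in_i^\alpha\le(\sum_in_i)^\alpha$.

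Let $s$ be a proper subterm of $t$ with $s{\downarrow}=T_d[v]$. Root symbols never change and no left-hand side has root $\mathsf p$. Therefore $s$ has $2^d$ parallel subterms with normal form $v$. The smallest has size at most $|s|/2^d$, and we apply the induction hypothesis to it. The same reasoning works for $\mathsf q$, where $a^\alpha=b$. We obtain
$$s{\downarrow}=T_d[v]\ \Rightarrow\ 2^{\alpha d}(\|v\|+1)\le|s|^\alpha,\qquad s{\downarrow}=Q_d[v]\ \Rightarrow\ b^d(\|v\|+1)\le|s|^\alpha.\tag{3}$$
There are three cases.

*The root of $t$ is neither $\mathsf e$ nor $\mathsf f$.* Variables and constants have $\|t{\downarrow}\|=0$. Otherwise $\|t{\downarrow}\|$ is the sum of the values $\|t_i{\downarrow}\|$ over the arguments $t_i$, plus one if the root is the binary symbol $\mathsf g$. The induction hypothesis gives the claim.

*The term $t$ is $\mathsf e(t_1,t_2)$.* Write $t_1{\downarrow}=Q_d[v]$ with $d$ maximal. Then $t{\downarrow}$ is $\mathsf e(v,\dots\mathsf e(v,t_2{\downarrow})\dots)$ with $b^d$ displayed copies of $v$. By (3),
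$$\|t{\downarrow}\|=b^d(\|v\|+1)+\|t_2{\downarrow}\|\le|t_1|^\alpha+|t_2|^\alpha-1.$$

*The term $t$ is $\mathsf f(t_1,\dots,t_5)$.* Normalize the arguments first. Root steps keep the arguments in normal form, so $t{\downarrow}$ is then reached by root steps alone. Let $J$ of them use (grow). The $j$-th of these raises $\|\cdot\|$ by $2^j\|t_3{\downarrow}\|$, whereas (test) and (leaf) leave $\|\cdot\|$ unchanged. Thus
$$\|t{\downarrow}\|=\sum_{i\ne3}\|t_i{\downarrow}\|+(2^{J+1}-1)\|t_3{\downarrow}\|.$$
It suffices to bound the last summand by $|t_3|^\alpha$. This is immediate if $J=0$ or $\|t_3{\downarrow}\|=0$. Otherwise write $t_3{\downarrow}=T_d[v]$ with $d$ maximal. Then $d\ge H$ because (grow) applies, and $v\ne\mathsf s(\mathsf 0)$ because $\|v\|>0$.

Suppose $J\ge2$, and choose $\lambda$ with $2^\lambda\le J-1<2^{\lambda+1}$. Let the *value* of a counter be the number denoted by its maximal prefix of digits. By Lemma 9, this value increases by one between consecutive (grow) steps. Among $J-1$ consecutive values one is congruent to $-1$ modulo $2^\lambda$, and its counter starts with at least $\lambda$ ones. So for some $j<J$ there are at least $H2^\lambda\ge HJ/2$ steps between the $j$-th (grow) step and the next.

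These steps start with $T_{d+j-1}[v]$ in the fourth argument. Since $v\ne\mathsf s(\mathsf 0)$, none of them uses (leaf). Since $d$ is maximal, at most $d+j-1$ of them use (test). Hence $HJ/2\le d+J$, that is, $J\le2d/(H-2)$.

For every $J\ge1$ we conclude, using $d\ge H$, that
$$J+1\le2+\frac{2d}{H-2}\le\frac{4d}{H-2}\le(\alpha-1)d.$$
Now (3) yields $(2^{J+1}-1)\|t_3{\downarrow}\|\le2^{J+1+d}\|v\|\le2^{\alpha d}\|v\|\le|t_3|^\alpha$. ∎

**Theorem 12.** *Let $\alpha=\log_ab$ for integers $b>a\ge2$; in particular, $\alpha$ may be any rational number greater than 1. There is a terminating, non-overlapping, and hence confluent ATRS $\mathcal R$ with*
$$\mathrm{dc}_{\mathcal R}(n)\in\Theta(n^\alpha)\qquad\text{and}\qquad\mathrm{dc}_{\mathcal U^+_\eta(\mathcal R)}(n)\in2^{\Omega(n^\alpha/\log n)}.$$

*Proof.* Take $\mathcal R=\mathcal S^{\mathrm c}$. Lemmata 10 and 11 give $\mathrm{dc}_{\mathcal S}(n)\le2n^\alpha$. The term $\mathsf e(Q_d[\mathsf 0],\mathsf 0)$ has size $\Theta(a^d)$ and admits $(b^d-1)/(b-1)$ steps. So $\mathrm{dc}_{\mathcal S}(n)\in\Theta(n^\alpha)$, and the claims about $\mathcal R$ follow from Lemma 3.

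For large $d$, let $\lambda$ be maximal with $(H+2)\lambda2^\lambda\le b^d$. Then $\lambda\in\mathcal O(d)$ and $2^\lambda\in\Omega(b^d/d)$. We rewrite the term
$$\mathsf f\bigl(\mathsf e(Q_d[\mathsf 0],\mathsf 0),\ \mathsf 0,\ T_H[L],\ \mathsf 0,\ \mathsf{ret}(\mathsf{zero}^\lambda(\mathsf 0),\mathsf 0)\bigr),$$
which has size $\Theta(a^d)$, in $\mathcal S\cup\mathcal U$. First (fuel) turns the first argument into $b^d$ nested units $\mathsf e(\mathsf 0,\cdot)$.

We then perform rounds $j=1,\dots,2^\lambda-1$. Round $j$ consists of one (grow) step followed by the transitions that raise the counter from $j-1$ to $j$. These transitions are carried out by (test) as long as the fourth argument is $T_i[L]$ with $i>0$. If it reaches $L$, we rewrite this one occurrence to $\mathsf s(\mathsf 0)$ and continue with (leaf). The third argument is never rewritten with $\mathcal U$.

If $2^\nu$ is the largest power of two dividing $j$, then round $j$ consumes at most $(2H+4)2^\nu$ units by Lemma 9. Each $\nu<\lambda$ arises for exactly $2^{\lambda-1-\nu}$ values of $j$. The rounds therefore consume at most $(H+2)\lambda2^\lambda\le b^d$ units, so the fuel suffices.

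In the end the third argument is $T_{H+2^\lambda-1}[L]$, which admits at least $2^{2^\lambda}$ steps in $\mathcal U$. Given $n$, choose the largest $d$ for which the start term has size at most $n$. Then $a^d\in\Theta(n)$, and so $2^\lambda\in\Omega(n^\alpha/\log n)$. ∎

### 4.2 Upper Bound

Let $\mathcal R$ now be any confluent ATRS with $\mathrm{dc}_{\mathcal R}(n)\in\mathcal O(n^\alpha)$, where $\alpha\ge1$ is real. Lemma 6 bounds the complexity of $\mathcal U^+_\eta(\mathcal R)$ by $2^{\mathcal O(n^\alpha)}$. We gain a logarithmic factor in the exponent by showing that $\mathcal R$ must inspect subterms on every scale while a term grows. Three lemmata are needed.

**Lemma 13.** *There is a polynomial $P(n)\ge n$ such that every reduct of a term of size at most $n$ has height at most $P(n)$, at most $P(n)$ distinct subterms, and at most $P(n)$ positions that carry a reducible subterm.*

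*Proof.* Let $M=\mathrm{dc}_{\mathcal R}(n)$. A step raises the height by at most $B$, so all heights are at most $h=n+BM$. New subterms arise only on the path to the contracted redex and at non-variable positions of the right-hand side. Hence there are at most $n+M(h+B)$ distinct subterms.

The innermost redexes of a reduct are parallel and can be contracted one after another, so there are at most $M$ of them. Every position with a reducible subterm lies on the path to one of them. This gives at most $Mh$ such positions. ∎

**Lemma 14.** *Let $t$ be an applicative term with height at most $P$ and at most $P$ distinct subterms. For every integer $j\ge0$ with $2^j\le|t|$, some subterm $v$ with $\lfloor\log|v|\rfloor=j$ occurs at least $|t|/(2^{j+1}P^2)$ times in $t$.*

*Proof.* Call a position *big* if its subterm has size at least $2^j$. Every position is big or lies in the subterm at a non-big child of a big position. Since $1+2(2^j-1)<2^{j+1}$, there are at least $|t|/2^{j+1}$ big positions.

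Each of them lies on the path to a big position without big children. So there are at least $|t|/(2^{j+1}P)$ positions of the latter kind. Their subterms have sizes in $[2^j,2^{j+1})$, and there are at most $P$ different ones. ∎

A step $C[\ell\sigma]\to C[r\sigma]$ *touches* a normal form $v$ if $v=(u\sigma){\downarrow}$ for some non-variable subterm $u$ of $\ell$ or $r$. Each step touches at most $B$ normal forms. Let $N_v(t)$ be the number of positions $p$ of $t$ with $(t|_p){\downarrow}=v$. The next lemma is where confluence is used.

**Lemma 15.** *If no step of a sequence $s\to^*t$ touches $v$, then $N_v(t)\le N_v(s)^\alpha$.*

*Proof.* Let $z$ be a fresh variable. We mark subterms with normal form $v$ as follows. Put $u'=\widehat{u_1}\circ\widehat{u_2}$ if $u=u_1\circ u_2$, and $u'=u$ otherwise. Put $\widehat u=z\circ u'$ if $u{\downarrow}=v$, and $\widehat u=u'$ otherwise. Then $|\widehat u|_z=N_v(u)$.

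Consider a step $C[\ell\sigma]\to C[r\sigma]$ that does not touch $v$. No non-variable position of $\ell$ or $r$ is marked. So $\widehat{\ell\sigma}=\ell\widehat\sigma$ and $\widehat{r\sigma}=r\widehat\sigma$, where $\widehat\sigma(x)=\widehat{\sigma(x)}$. By confluence, the step does not change the normal form of any subterm above the redex. Hence $C$ is marked in the same way before and after the step, and $\widehat{C[\ell\sigma]}\to\widehat{C[r\sigma]}$.

It follows that $\widehat s\to^*\widehat t$, and Lemma 5 gives the claim. ∎

**Theorem 16.** *If $\mathcal R$ is a confluent ATRS with $\mathrm{dc}_{\mathcal R}(n)\in\mathcal O(n^\alpha)$ for a real $\alpha\ge1$, then $\mathrm{sz}_{\mathcal R}(n)$ and $\mathrm{dc}_{\mathcal U^+_\eta(\mathcal R)}(n)$ are in $2^{\mathcal O(n^\alpha/\log n)}$.*

*Proof.* By Lemma 6 it suffices to treat $\mathrm{sz}_{\mathcal R}$. Consider a sequence $t_0\to\dots\to t_m$ with $|t_0|\le n$. Fix an integer $c>3\alpha$, let $P=P(n)$ be as in Lemma 13, and put
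$$E=\lfloor\log\max_i|t_i|\rfloor,\qquad D_0=\lceil\log(2BP^2)\rceil\in\mathcal O(\log n).$$
For $k\le E$, let $\tau(k)$ be the least $i$ with $|t_i|\ge2^k$. The *level* of the step $t_i\to t_{i+1}$ is $\lfloor\log\max_{i'\le i}|t_{i'}|\rfloor$. For $k<k'\le E$, the steps leading from $t_{\tau(k)}$ to $t_{\tau(k')}$ thus have levels in $[k,k')$.

A *touch* is a pair consisting of a step and a normal form $v$ that it touches. Its *age* is the level of the step minus $\lfloor\log|v|\rfloor$. There are at most $Bm$ touches.

*Claim.* Let $D\ge D_0$ and $k\ge2D$ be integers with $k+cD\le E$. The steps from $s=t_{\tau(k)}$ to $t=t_{\tau(k+cD)}$ give at least $D$ touches with ages in $[D,(c+2)D)$.

To prove the claim, take any of the $D$ integers $j$ with $k-2D<j\le k-D$. By Lemma 14, $t$ has a subterm $v$ with $\lfloor\log|v|\rfloor=j$ whose number of occurrences is at least
$$\frac{2^{k+cD}}{2^{j+1}P^2}\ge2^{cD}\cdot\frac{2^D}{2P^2}\ge2^{cD}.$$
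This exceeds $P$, so $v$ is a normal form by Lemma 13. Hence $N_v(t)\ge2^{cD}$.

Since $2^k>n$, we have $\tau(k)>0$ and therefore $|s|<B2^k$. Each position counted by $N_v(s)$ carries either $v$ itself or a reducible subterm. Occurrences of $v$ are parallel, so
$$N_v(s)\le|s|/|v|+P\le B2^{2D}+P\le2^{3D}.$$
As $c>3\alpha$, we get $N_v(t)>N_v(s)^\alpha$. By Lemma 15, some step between $s$ and $t$ touches $v$. Its level is in $[k,k+cD)$, so the age of this touch is in $[D,(c+2)D)$. Different $j$ give different $v$, which proves the claim.

Now let $D_0\le D\le E/(4c)$ and apply the claim to $k=cD,2cD,\dots$. This gives $\lfloor E/(cD)\rfloor-1\ge E/(2cD)$ disjoint segments of the sequence. So at least $E/(2c)$ touches have an age in $[D,(c+2)D)$.

For $D=D_0(c+2)^i$ with $i=0,1,\dots$, these intervals of ages are disjoint. Summing over all $i$ with $D\le E/(4c)$ yields
$$Bm\ \ge\ \frac E{2c}\,\log_{c+2}\frac E{4cD_0}.$$
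If $E\ge\sqrt n$, the logarithm is in $\Omega(\log n)$. Since $m\in\mathcal O(n^\alpha)$, we obtain $E\in\mathcal O(n^\alpha/\log n)$. If $E<\sqrt n$, the same bound holds trivially. All $t_i$ have size less than $2^{E+1}$, which completes the proof. ∎

Theorems 12 and 16 together give the main result.

**Theorem 17.** *Let $\alpha>1$ be rational. Every confluent ATRS $\mathcal R$ with $\mathrm{dc}_{\mathcal R}(n)\in\mathcal O(n^\alpha)$ satisfies $\mathrm{dc}_{\mathcal U^+_\eta(\mathcal R)}(n)\in2^{\mathcal O(n^\alpha/\log n)}$. Some confluent ATRS $\mathcal R$ with $\mathrm{dc}_{\mathcal R}(n)\in\Theta(n^\alpha)$ satisfies $\mathrm{dc}_{\mathcal U^+_\eta(\mathcal R)}(n)\in2^{\Theta(n^\alpha/\log n)}$.* ∎

## 5 Conclusion

Uncurrying preserves linear derivational complexity, but it does not preserve $\mathcal O(n^\alpha)$ for any $\alpha>1$. The failure occurs already for curried first-order systems without overlaps or head variables. A lower bound for $\mathcal U^+_\eta(\mathcal R)$ can therefore be transferred to $\mathcal R$ only under an extra hypothesis, such as those of Theorem 7. The use of uncurrying for upper bounds [10, Theorem 17] is unaffected. So is the part of [10, Theorem 19] about the relative system $\mathcal R_\eta{\downarrow_{\mathcal U}}/\mathcal U$, in which $\mathcal U$-steps are not counted.

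The closest earlier work is [10]. A journal account of uncurrying is [5]; our statement numbers refer to [10]. The counterexamples in [10] concern innermost rewriting and rely on overlapping rules. The counting argument for Theorem 7(a) is an instance of the weight gap principle of Hirokawa and Moser [6], as in [10]. Kennaway, Klop, Sleep and de Vries [8] compare a TRS with its curried version, and Lemma 3 is a simple case of that correspondence. Avanzini, Dal Lago and Moser [1] prove that a variant of uncurrying reflects complexity in the analysis of functional programs.

Some of our tools have precedents. Lemma 13 is close to the observation that reducts stay small under sharing [2]. Bounding derivations by a measure that increases towards the normal form goes back to Nederpelt and Klop (see [9]). Forcing a machine to carry out its checks from arbitrary configurations is in the spirit of Hooper's work on immortality [7]. We know of no earlier bound of the kind given in Theorem 16.

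One gap remains. For non-confluent systems of complexity $\mathcal O(n^\alpha)$ we have only the upper bound $2^{\mathcal O(n^\alpha)}$ of Lemma 6. We do not know whether Theorem 16 holds without confluence.
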